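# A Short Proof of Exact Selection and Convergence for Multichannel Morphological Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel Morphological Component Analysis (mMCA) decomposes data in a union of orthonormal bases by iterative thresholding. For the mean-of-max threshold (mMOM), Bobin, Moudden, Fadili and Starck proved that the algorithm selects correct atoms and rejects wrong ones when the data are sparse enough and one component dominates the residual. We obtain both parts of their theorem from a single argument of a few lines, under a weaker hypothesis. The argument compares atoms with one another instead of locating the threshold. The same viewpoint gives support preservation and exponential convergence without any dominant component, for every $K$-sparse signal in a dictionary of coherence $\mu$ with $(2K-1)\mu<1$. All proofs are self-contained.

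## Introduction

Multichannel data, such as colour images or hyperspectral cubes, often mix several kinds of structure, each of which is sparse in its own basis. The mMCA algorithm of [1] separates these structures by repeatedly thresholding the correlations between a residual and the atoms. Its threshold comes from the mean-of-max rule of [2]: take the largest correlation in each basis, and average the two largest of these numbers.

The main guarantee for this rule is Theorem 1 of the erratum attached to [1]. It involves $N=K\mu$ and a ratio $\rho$, which compares the largest coefficient outside the dominant component of the residual with the largest one inside it. Wrong atoms are rejected if $N<1/4$ and $\rho\le 1/5$. A correct atom is selected if $N<N_0<1$ and $\rho\le(1-N_0)/(1+3N_0)$. The erratum deduces exponential convergence when $N<1/4$ and $\rho\le1/5$ along the iterations. These statements replace Propositions 1 and 2 of the original text, which assumed only $N<1/2$.

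The proof in the erratum is the only one known to us. It first identifies the dominant basis. It then bounds each of the two maxima from both sides, derives an interval containing the threshold, and treats rejection and selection separately, one at each end of the interval.

The closest general results concern Matching Pursuit and its weak and stagewise variants [3–5]. Since the mMOM threshold is at least half the largest correlation, the usual weak greedy argument keeps the selected atoms in the support when $(3K-1)\mu<1$. This does not say which component is selected, and it does not cover the range $N<N_0<1$.

**Contributions :** Section 1.1 rewrites the mMOM threshold as a maximum over pairs of atoms. Section 1.2 states that the single condition $\rho+N+\rho N<1$ yields both rejection and selection, which contains the theorem of the erratum. Section 2 removes $\rho$ from the convergence result and recovers the range $N<1/2$ originally announced in [1]. The proofs are gathered in the appendix.

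## Notations and definitions

The data $\mathbf X$ form a real $m\times t$ matrix. Scalar products and norms of matrices are those of Frobenius. The dictionary $\mathbf\Psi$ is a finite union of at least two orthonormal bases $\mathbf\Psi_\gamma$. In [1] these are tensor products $\mathbf\Xi_k\otimes\mathbf\Phi_j$ of spectral and spatial bases, but this structure will not be needed.

We label the atoms $\psi_a$ by a single index and write $\gamma(a)$ for the basis to which $a$ belongs. The mutual coherence is $\mu=\max_{a\ne b}|\langle\psi_a,\psi_b\rangle|$. Throughout,

$$\mathbf X=\sum_{a\in\Lambda}\alpha_a\psi_a,\qquad K=|\Lambda|\ge1,\qquad N=K\mu .$$

The support of the $\gamma$-th morphological component is $\Lambda_\gamma=\{a\in\Lambda:\gamma(a)=\gamma\}$. We consider residuals of the form

$$\mathbf R=\sum_{a\in\Lambda}\beta_a\psi_a\neq0 . \tag{1}$$

We set $\alpha_a=\beta_a=0$ for $a\notin\Lambda$, and $c_a=\langle\mathbf R,\psi_a\rangle$ for every $a$. Let $a^\star$ maximize $|\beta_a|$, and define

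$$\gamma^\star=\gamma(a^\star),\qquad \rho=\max_{\gamma(a)\ne\gamma^\star}\frac{|\beta_a|}{|\beta_{a^\star}|}\in[0,1].$$

## 1 Exact Selection With The Mean-Of-Max Rule

### 1.1 The thresholding strategy

The mMOM threshold $\lambda$ is the mean of the two largest of the numbers $\max_{\gamma(a)=\gamma}|c_a|$, one for each basis. Equivalently,

$$2\lambda=\max_{\gamma(a)\ne\gamma(b)}\big(|c_a|+|c_b|\big). \tag{2}$$

The selected atoms form the set $I=\{a:|c_a|\ge\lambda\}$, and the others are said to be rejected. Three rules can be read off Equation (2).

- **(R1)** An atom maximizing $|c_a|$ is selected, since $\lambda\le\|c\|_\infty$.
- **(R2)** If $|c_a|<|c_b|$ for some $b$ in another basis, then $a$ is rejected, since $2|c_a|<|c_a|+|c_b|\le2\lambda$.
- **(R3)** If $2|c_a|<|c_b|$ for some $b$, then $a$ is rejected, since $|c_b|\le2\lambda$.

### 1.2 Selecting the dominant component

The following properties are those formalized in Equations (6) and (13) of the erratum.

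**Definition 1.** *An iteration has the Correct Rejection Property if $I\subseteq\Lambda_{\gamma^\star}$, the Correct Selection Property if $I\cap\Lambda_{\gamma^\star}\ne\emptyset$, and the Exact Selection Property if it has both.*

**Theorem 1 (Exact Selection Property).** *Let the residual be as in (1). If*

$$\rho+N+\rho N<1, \tag{3}$$

*then $\emptyset\ne I\subseteq\Lambda_{\gamma^\star}$. In particular, Correct Rejection and Correct Selection both hold in each of the following cases:*

*(i) $N<1/4$ and $\rho\le1/5$;*

*(ii) $N<N_0<1$ and $\rho\le\frac{1-N_0}{1+3N_0}$.*

The proof is in the appendix. The erratum establishes Correct Rejection in case (i) and Correct Selection in case (ii). Its Theorem 1 and Corollary 1 are therefore both contained in this statement.

Condition (3) is the inequality used in Lemma 1 of the erratum to identify the dominant basis, and our proof starts from the same elementary estimate. The new observation is that this preliminary condition already settles the whole theorem. Comparison with the one atom $a^\star$ rejects the other bases by (R2), and the wrong atoms of the dominant basis by (R3). Selection then follows from (R1). No upper estimate of the first maximum or lower estimate of the second is needed, and there is no separate argument for (ii).

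## 2 Recovering The Sparse Decomposition

### 2.1 Selection without a dominant component

Some hypothesis on $\rho$ is necessary in Theorem 1: if $\mathbf R=\psi_a+\psi_b$ with $\gamma(a)\neq\gamma(b)$, then $c_a=c_b$, and the rule cannot prefer one atom to the other. For convergence, however, it is enough that the selected atoms lie in $\Lambda$.

**Proposition 1 (Support preservation).** *Let the residual be as in (1). If $(2K-1)\mu<1$, then $\emptyset\ne I\subseteq\Lambda$, whatever the value of $\rho$.*

This is the classical coherence condition for Basis Pursuit and Matching Pursuit [3, 4, 6, 7]. It holds whenever $N<1/2$.

### 2.2 Convergence

The iteration analysed in the erratum hard-thresholds the correlations of the residual. Starting from $\tilde\alpha^{(0)}=0$, it reads

$$\mathbf R^{(h)}=\mathbf X-\sum_a\tilde\alpha^{(h)}_a\psi_a,\qquad 
\tilde\alpha^{(h+1)}_a=\tilde\alpha^{(h)}_a+c_a\mathbf 1_{\{a\in I\}}, \tag{4}$$

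where $c$ and $I$ are computed from $\mathbf R^{(h)}$.

**Proposition 2 (Convergence).** *If $(2K-1)\mu<1$, then $\alpha$ is the unique sparsest representation of $\mathbf X$ in $\mathbf\Psi$. The iterates (4) are supported in $\Lambda$ and satisfy*

$$\|\mathbf R^{(h)}\|^2\le\tau^h\|\mathbf X\|^2,\qquad 
\|\alpha-\tilde\alpha^{(h)}\|_\infty\le2\|\mathbf R^{(h)}\|,\qquad 
\tau=\frac{(K-1)(1+\mu)}{K}<1 .$$

The rate $\tau$ is that of the erratum, while the admissible sparsity is more than doubled and the condition on $\rho$ has disappeared. Given Proposition 1, the proof follows the energy argument of Gribonval and Vandergheynst [4], with an inequality going back to DeVore and Temlyakov [8]. Uniqueness is due to [6, 7]. All these steps are written out in the appendix.

**Thresholding the current estimate :** The algorithm summary in Section 1.3 of [1] uses a slightly different update,

$$\tilde\alpha_a^{(h+1)}=\Delta_\lambda\big(\tilde\alpha_a^{(h)}+c_a\big), \tag{5}$$

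where $\Delta_\lambda$ is hard or soft thresholding. Theorem 1 also gives convergence of this version under the hypotheses of the erratum, by a sup-norm argument of the kind used in [9]. We do not claim that the condition on $\rho$ can be removed for (5).

**Proposition 3.** *Run (5) from $\tilde\alpha^{(0)}=0$. If $N<1/4$, and $\rho\le1/5$ for each non-zero error vector $\beta=\alpha-\tilde\alpha^{(h)}$, then the iterates are supported in $\Lambda$ and*

$$\|\alpha-\tilde\alpha^{(h)}\|_\infty\le(3/4+N)^h\|\alpha\|_\infty .$$

## 3 Conclusion

The mean-of-max rule rejects an atom as soon as it is exceeded in another basis, or exceeded by more than a factor of two in its own. Together with one coherence estimate, this proves the exact selection theorem for mMCA. For the residual update (4), it also leads to exponential convergence under the same coherence condition as Matching Pursuit. Noisy data and redundant subdictionaries are not treated here.

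## Appendix : Proofs

### Proof of Theorem 1

Rescale so that $|\beta_{a^\star}|=1$. Since each basis is orthonormal,

$$c_a-\beta_a=\sum_{b\in\Lambda,\ \gamma(b)\ne\gamma(a)}\beta_b\langle\psi_b,\psi_a\rangle,
\qquad\text{so}\qquad
|c_a-\beta_a|\le\begin{cases}\rho N&\text{if }\gamma(a)=\gamma^\star,\\ N&\text{otherwise.}\end{cases} \tag{6}$$

By (6) and (3), $|c_{a^\star}|\ge1-\rho N>\rho+N$. Let $a\notin\Lambda_{\gamma^\star}$.

- If $\gamma(a)\ne\gamma^\star$, then $|c_a|\le\rho+N<|c_{a^\star}|$, and (R2) rejects $a$.
- If $\gamma(a)=\gamma^\star$, then $\beta_a=0$. As $\rho,N\le1$, we get $2|c_a|\le2\rho N\le\rho+N<|c_{a^\star}|$, and (R3) rejects $a$.

Hence $I\subseteq\Lambda_{\gamma^\star}$, and $I\neq\emptyset$ by (R1).

Both special cases satisfy (3). In case (i), $\rho+N+\rho N<\frac15+\frac14+\frac1{20}<1$. In case (ii), $\rho(1+N)\le\rho(1+3N_0)\le1-N_0<1-N$. ∎

### Proof of Proposition 1

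Keep $|\beta_{a^\star}|=1$ and put $n=(K-1)\mu$. The hypothesis reads $N+n<1$, and it implies $n<1/2$.

If the basis $\gamma(a)$ meets $\Lambda$, the sum in (6) has at most $K-1$ terms, so $N$ may be replaced by $n$. Choose $a^\dagger$ with $\gamma(a^\dagger)\ne\gamma^\star$ and $|\beta_{a^\dagger}|=\rho$. Then

$$|c_{a^\star}|\ge1-\rho n,\qquad |c_{a^\dagger}|\ge\rho-n,$$

the second bound being trivial when $\rho=0$. Let $a\notin\Lambda$.

- If $\gamma(a)\ne\gamma^\star$, then $|c_a|\le N<1-n\le|c_{a^\star}|$, and (R2) rejects $a$.
- If $\gamma(a)=\gamma^\star$, then $2|c_a|\le2\rho n\le\rho$. Inserting the pair $a^\star,a^\dagger$ in (2) gives, much as in Equation (9) of the erratum,
$$2\lambda\ge(1-\rho n)+(\rho-n)=(1+\rho)(1-n)>\frac{1+\rho}2\ge\rho .$$
So $a$ is rejected.

Hence $I\subseteq\Lambda$, and $I\ne\emptyset$ by (R1). ∎

### Proof of Proposition 2

Let $v$ be any coefficient vector with at most $s$ non-zero entries, and let $\mathbf V=\sum_a v_a\psi_a$. Testing $\mathbf V$ against the atom with the largest $|v_a|$ gives

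$$\max_a|\langle\mathbf V,\psi_a\rangle|\ge\big(1-(s-1)\mu\big)\|v\|_\infty . \tag{7}$$

If $\alpha'$ represents $\mathbf X$ with at most $K$ atoms, apply (7) with $v=\alpha-\alpha'$, $\mathbf V=0$ and $s=2K$. This gives $\alpha'=\alpha$ and proves uniqueness.

The iteration is stationary once the residual vanishes. By Proposition 1 and induction, every $\tilde\alpha^{(h)}$ is therefore supported in $\Lambda$. Fix $h$ with $\mathbf R^{(h)}\neq0$, and write $\beta=\alpha-\tilde\alpha^{(h)}$, $M=\|c\|_\infty$ and $n=(K-1)\mu<1/2$. By (7), $\|\beta\|_\infty\le M/(1-n)$, so

$$\|\mathbf R^{(h)}\|^2=\sum_{a\in\Lambda}\beta_ac_a\le\frac{KM^2}{1-n}. \tag{8}$$

Expanding the norm of $\mathbf R^{(h+1)}=\mathbf R^{(h)}-\sum_{a\in I}c_a\psi_a$ gives

$$\|\mathbf R^{(h)}\|^2-\|\mathbf R^{(h+1)}\|^2=\sum_{a\in I}c_a^2-\sum_{a,b\in I,\ a\ne b}c_ac_b\langle\psi_a,\psi_b\rangle . \tag{9}$$

The right-hand side is at least $M^2$. Indeed, if $I$ lies in one basis, the last sum vanishes and (R1) applies. Otherwise (R1) and (R2) force $|c_a|=M$ for all $a\in I$. Since $2\le|I|\le K$, the right-hand side is then at least $|I|(1-n)M^2\ge M^2$.

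Combining this with (8),

$$\|\mathbf R^{(h+1)}\|^2\le\Big(1-\frac{1-n}{K}\Big)\|\mathbf R^{(h)}\|^2=\tau\|\mathbf R^{(h)}\|^2 .$$

Finally, for every $h$, (7) and the Cauchy–Schwarz inequality give $\|\alpha-\tilde\alpha^{(h)}\|_\infty\le\|\mathbf R^{(h)}\|/(1-n)\le2\|\mathbf R^{(h)}\|$. ∎

### Proof of Proposition 3

Assume inductively that $\tilde\alpha^{(h)}$ is supported in $\Lambda$, and let $\beta=\alpha-\tilde\alpha^{(h)}$. If $\beta=0$, then $c=0$, $\lambda=0$ and the iteration is stationary. Otherwise the residual is non-zero by (7), and we rescale so that $\|\beta\|_\infty=1$.

For $a\notin\Lambda$, Theorem 1 gives $|c_a|<\lambda$, so $\tilde\alpha_a^{(h+1)}=0$.

By (6), $|c_a|\le1+\rho N$ in the basis $\gamma^\star$, and $|c_a|\le\rho+N\le 1+\rho N$ elsewhere. Each pair in (2) contains an atom outside $\gamma^\star$, so $2\lambda\le1+\rho N+\rho+N<3/2$. Both thresholding maps satisfy $|\Delta_\lambda(u)-u|\le\lambda$. Hence, for every $a$,

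$$|\tilde\alpha_a^{(h+1)}-\alpha_a|\le\lambda+|c_a-\beta_a|\le3/4+N .$$

Undoing the scaling completes the induction. ∎
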